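\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\rm E}}
\title{Identification of Insurance Models with Moral Hazard from a Single Contract}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what one year of claims reveals about insurees who all hold the same contract with an out-of-pocket maximum. Insurees differ in their risk, distribution of bills, demand for care, perception of risk and attitude toward risk. We assume that all bills are recorded with their dates, can be arbitrarily small, and are learned after the decision to seek care. Demand is smooth and strictly decreasing in price. Risk is bounded, piecewise smooth in time and unaffected by care. Preferences are either CARA with monetary health costs, or separable with an arbitrary smooth utility of money. In the latter case, a single bill must be able to exhaust the maximum. We show that the joint distribution of year-end risk, bill distributions, risk perception, demand curves and utility functions is nonparametrically identified, on the range of prices and payments that the contract generates. No instrument and no choice among contracts is used. If insurees foresee how their risk evolves, its whole path is identified jointly with the rest, and so are the demand and cost curves for full insurance. An example shows that identification can fail without small bills.
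\end{abstract}

\section{Introduction}

The design and regulation of insurance depend on how risk, risk aversion and the response to coverage are jointly distributed. Empirical work recovers this distribution from choices among contracts. Cohen and Einav (2007) estimate a parametric distribution of risk and risk aversion from deductible choices. Einav, Finkelstein, Ryan, Schrimpf and Cullen (2013) add heterogeneous moral hazard, again parametrically, using panel data and a change in the plans on offer.

Aryal, Perrigne and Vuong (2016), hereafter APV, remove the parametric form of the distribution. They recover risk from the number of claims and risk aversion from the choice of coverage. With a finite menu, this requires an excluded variable that moves each insuree all the way to indifference between two contracts. Aryal, Perrigne, Vuong and Xu (2024) extend the argument and provide an estimator. In both papers the utility function is known up to a scalar and there is no moral hazard. APV point out how difficult it is to identify the utility function itself. They leave open the case of health insurance with moral hazard, where damages are dependent and related to private information.

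This paper addresses both questions, and does so without any variation in contracts. We consider a health plan with an out-of-pocket maximum, and observe the date, kind and amount of each bill during one year. Each insuree has her own risk process, distributions of bills, demand curves for care and bias in perceiving risk. She also has her own coefficient of constant absolute risk aversion (CARA) or, when utility is separable in money and health, her own utility function. These components may be arbitrarily dependent.

Proposition 1 shows that their joint distribution is identified, with risk measured at the end of the year, and with demand and utility restricted to the prices and payments generated by the contract. It allows for privately observed health shocks. Proposition 2 shows that, when insurees foresee how their risk evolves, the data identify every feature of the population that affects claims. In particular, they identify the demand and cost curves that Einav, Finkelstein and Cullen (2010) obtain from price variation, here for an upgrade to full insurance.

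The argument has two steps. First, a very small bill leaves incentives almost unchanged, so repeated small bills act as repeated measurements of the same person in the same situation. They reveal the distribution of individual claim intensities along every path on which time and spending increase. Second, an intensity responds both to accumulated spending and to the passage of time. Both responses go through one shadow price, so comparing them removes the unknown slope of demand. What remains is an equation for the utility function, and we prove that its solution is unique up to scale.

We build on several earlier ideas. The shadow price created by a deductible is due to Keeler, Newhouse and Phelps (1977) and Ellis (1986). Aron-Dine, Einav, Finkelstein and Cullen (2015), Einav, Finkelstein and Schrimpf (2015) and Diaz Campo (2021) study it empirically. Abbring, Chiappori and Pinquet (2003) use the timing of claims under experience rating to distinguish moral hazard from heterogeneity in risk. Chetty (2006) shows that behavioral responses reveal the curvature of utility once its complementarity with the action is restricted. Chiappori, Salani\'e, Salani\'e and Gandhi (2019) identify risk preferences nonparametrically from variation in betting odds, with one dimension of heterogeneity.

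Our first step extends the classical moment argument for Poisson mixtures that APV use. It is also related to Diaconis and Freedman (1980), who analyze mixtures of Markov chains through returns to the same state, although accumulated spending never returns to a past level. In dynamic choice models, Kasahara and Shimotsu (2009), Hu and Shum (2012) and Bunting (2023) allow for discrete, scalar and finite-dimensional heterogeneity, respectively. Here a type is a collection of functions. To our knowledge, no earlier result identifies a distribution of utility functions and demand curves from behavior under a single contract.

Our results do not contain those of APV. We need dated claims, including those below the deductible, and we need moral hazard to be present. We also need care to leave future risk unchanged and bills to be arbitrarily small. Identification relies on rare histories, and we make no claim about rates of estimation.

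Section 2 presents the model. Sections 3 and 4 identify the claim intensities and the primitives. Section 5 discusses counterfactuals, the role of the assumptions and testable restrictions. Section 6 concludes. Proofs not given in the text are in the Appendix.

\section{A Model of Insurance with Moral Hazard}

In the benchmark model of APV, accidents arrive at a Poisson rate that the insuree knows but cannot change. We let this rate move with her health, and we let her decide how many of her medical needs become claims.

\bigskip\noindent{\sc Model Assumptions}

The coverage period is $[0,1]$ and $X_t$ is the sum of the bills up to date $t$, with $X_0=0$. The insuree pays $O(X_1)$ out of pocket. The known function $O$ is continuous and piecewise linear with $O(0)=0$. It is strictly increasing on $[0,\bar x]$ and equal to $\bar O$ on $[\bar x,\infty)$. We call $\bar x$ the cap, and let $\gamma>0$ be the slope of $O$ just below it. An annual deductible followed by coinsurance and an out-of-pocket maximum is an example. There are $K\geq1$ kinds of care, such as visits, drugs and hospital stays. Every object in A1 and A2, other than the contract and $K$, may differ across insurees.

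\medskip\noindent{\bf Assumption A1:} {\em

\noindent(i) Health takes $N<\infty$ values. In state $z$, needs of kind $k$ arise at a rate $\vartheta_k(t,z)>0$ that is continuously differentiable in $t\in[0,1]$. The realized health path $Z_t$ is left-continuous, has finitely many jumps and is not affected by care.

\noindent(ii) The insuree observes $Z_t$. She believes that needs arise at the rates $\kappa\vartheta_k$, where $\kappa>0$, and that $Z$ is an exogenous Markov chain with transition rates $Q_{zz'}(t)$ continuous in $t$.

\noindent(iii) At each date she chooses the fraction $q_k$ of needs of kind $k$ that become claims, at a cost per need of $c_k(q_k)=\int_{q_k}^1G_k^{-1}(s)ds$. The demand curve $G_k:[0,\infty)\to(0,1]$ is continuously differentiable, with $G_k(0)=1$ and $G_k'<0$.

\noindent(iv) Each claim of kind $k$ brings an independent bill $D_k$ with distribution $H_k$ on $(0,\infty)$. She knows $H_k$ and learns the bill after her decision.

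\noindent(v) $H_k(\varepsilon)>0$ for all $k$ and all $\varepsilon>0$.}

\medskip
One can think of $G_k$ as the survival function of the benefit from treating a need, the least valuable needs being dropped first. One can also think of $c_k$ as a cost of prevention. The health state allows for persistent illness and for advance news. Since it shifts both the frequency and the composition of care, bills are serially dependent and related to private information. The realized path need not be generated by $Q$, and $\kappa\ne1$ allows for misperceived risk. Lognormal, gamma and exponential bills satisfy A1-(v).

Let $w$ be wealth net of the premium, and let
$C=\int_0^1\kappa\sum_k\vartheta_k(t,Z_t)c_k(q_{kt})dt$ be the cost of untreated needs as the insuree perceives it.

\medskip\noindent{\bf Assumption A2:} {\em One of the following cases applies to all insurees, and the analyst knows which.

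\noindent Case 1: The insuree maximizes $\E[-\exp\{-a(w-O(X_1)-C)\}]$, where $a>0$.

\noindent Case 2: She maximizes $\E[u(w-O(X_1))-C]$, where $u$ is continuously differentiable with $u'>0$. Moreover, $H_k(\bar x)<1$ for at least one $k$.}

\medskip
Case 1 keeps the preferences of APV. Case 2 is the usual separable model of moral hazard, with no functional form for $u$. Since $u$ and the costs can be rescaled together, we normalize $u(w)-u(w-\bar O)=1$.

\bigskip\noindent{\sc Insuree's Optimization Problem}

In both cases the objective can be written $\E[U(v(X_1)-C)]$, with $U(y)=(1-e^{-\alpha y})/\alpha$ and $U(y)=y$ if $\alpha=0$. In Case 1, $\alpha=a$ and $v=\bar O-O$. In Case 2, $\alpha=0$ and $v(x)=u(w-O(x))-u(w-\bar O)$. Thus $v$ is strictly decreasing on $[0,\bar x]$ and zero afterwards. In Case 2, knowing $v$ amounts to knowing the utility of every payment in $[0,\bar O]$. Let $\psi(r)=(e^{\alpha r}-1)/\alpha$, with $\psi(r)=r$ if $\alpha=0$. Then
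\begin{equation}
U(y-r)=U(y)-U'(y)\psi(r),\qquad U'=1-\alpha U. \tag{1}
\end{equation}

Admissible policies are predictable and keep each $q_k$ in a compact subset of the range of $G_k$. The insuree follows the policy that is optimal from every date and state. Set $G_k(p)=1$ for $p<0$ and $\Phi_k(p)=\int_0^pG_k(s)ds$. Then $\Phi_k(p)=\min_q\{c_k(q)+qp\}$, with unique minimizer $G_k(p)$. Let $V(t,z,x)$ be the certainty equivalent of her continuation problem. The shadow price of a claim and the Bellman equation are
\begin{align}
p_k(t,z,x)&=\E\,\psi\big(V(t,z,x)-V(t,z,x+D_k)\big), \tag{2}\\
\partial_tV(t,z,x)&=\kappa\sum_k\vartheta_k(t,z)\Phi_k(p_k(t,z,x))\notag\\
&\quad+\sum_{z'\ne z}Q_{zz'}(t)\,\psi\big(V(t,z,x)-V(t,z',x)\big), \tag{3}
\end{align}
with $V(1,z,x)=v(x)$. The year-end price does not depend on $z$. We denote it by $p_k(x)$ and let $\bar p_k=\max_xp_k(x)$. Let ${\cal B}$ be the space of continuous functions of $(z,x)$ that vanish for $x\geq\bar x$, with the supremum norm.

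\medskip\noindent{\bf Lemma 1:} {\em Under A1-(i)--(iv) and A2, (2)--(3) have a unique continuously differentiable solution $t\mapsto V(t,\cdot,\cdot)\in{\cal B}$. The optimal policy is $q_k=G_k(p_k(t,z,x))$. Moreover, $0\le V\le v(0)$ and $0\le p_k(t,z,x)\le\bar p_k$.}

\medskip
Demand at prices above $\bar p_k$ therefore has no effect on behavior. The most we can hope to identify is $\bar G_k(p)=G_k(\min\{p,\bar p_k\})$.

\bigskip\noindent{\sc Observables}

A type consists of the objects in A1 and A2, including the realized health path. Let $\theta_k(t)=\vartheta_k(t,Z_t)$ be realized risk. Given the type, claims of kind $k$ arrive with intensity $\lambda_k(t,X_{t-})$, where
\begin{equation}
\lambda_k(t,x)=\theta_k(t)\,G_k(p_k(t,Z_t,x)). \tag{4}
\end{equation}
This function is positive and equals $\theta_k(t)$ for $x\geq\bar x$. It is left-continuous in $t$, and jointly continuous between the finitely many jumps of $Z$. We drop the index $k$ to denote vectors.

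\medskip\noindent{\bf Assumption A3:} {\em

\noindent(i) Types are i.i.d.\ draws from a population $P$, i.e., a probability on a standard Borel space on which the primitives are Borel functions. The risks $\theta_k(t)$ are bounded by a constant, which need not be known.

\noindent(ii) The date, kind and bill of every claim in $[0,1]$ are observed.}

\medskip
Because $P$ is otherwise unrestricted, insurees may have selected into the contract in any way. Our results concern those who hold it. Two populations are observationally equivalent if they give the same distribution of claim records. A feature of $P$ is identified if it is the same in all observationally equivalent populations that satisfy the assumptions. The distribution of a random function means its finite-dimensional distributions.

\section{Identification of Claim Intensities}

Consider a history $\sigma=(t_i,k_i,m_i)_{i\le n}$ of dates, kinds and bills, with $0<t_1\le\dots\le t_n\le1$ and $m_i\geq0$. Let $t_0=x_0=0$ and $x_i=m_1+\dots+m_i$. Given the type, the first $n$ claims have density
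\begin{equation}
L(\sigma)=\prod_{i=1}^n\lambda_{k_i}(t_i,x_{i-1})\exp\Big\{-\int_{t_{i-1}}^{t_i}\sum_l\lambda_l(s,x_{i-1})ds\Big\} \tag{5}
\end{equation}
with respect to $\prod_idt_i\,H_{k_i}(dm_i)$. See Br\'emaud (1981). The data give only the average of this measure over types.

Two properties of (5) allow us to undo the average. Beyond the cap, further claims do not change incentives, so they reveal the moments of $\theta_kH_k$. This allows us to condition on $H$. Below the cap, inserting a claim of kind $l$ with a zero bill at date $s$ and spending $x$ multiplies $L$ by $\lambda_l(s,x)$ and changes nothing else. By A1-(v), such histories are limits of observable ones, so they reveal the moments of the intensities. We call a finite sequence of points $(s_j,\xi_j)$ in $(0,1]\times[0,\infty)$ a chain if both coordinates are nondecreasing in $j$.

\medskip\noindent{\bf Lemma 2:} {\em Under A1--A3, the joint distribution of $[H,\lambda(s_1,\xi_1),\dots,\lambda(s_r,\xi_r)]$ is identified for every chain.}

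\medskip
Chains at $\xi_j=\bar x$ give the distribution of $[H,\theta(\cdot)]$, which describes the claims these insurees would make if care were free. This already separates selection from moral hazard.

Lemma 2 does not give the distribution of the whole function $\lambda$, since nobody has spent much at an early date and little at a later one. A chain can, however, climb through all spending levels in the last moments of the year and measure a time derivative at each level. Define
\[
q_k(x)=\frac{\lambda_k(1,x)}{\theta_k(1)},\qquad \dot q_k(x)=\frac{\partial}{\partial t}\frac{\lambda_k(t,x)}{\theta_k(t)}\bigg|_{t=1}.
\]
These exist because $Z$ is constant on some interval $(1-\delta,1]$, where $\lambda_k(\cdot,x)$ is continuously differentiable. For $x^*\in[0,\bar x)$, let
\[
S(x^*)=\big[H,\ \lambda(\cdot,x^*),\ \theta(1),\ (q(x),\dot q(x))_{x\geq x^*}\big].
\]

Take dates $s_1<\dots<s_j<1$ and levels $x^*\le\xi_1<\dots<\xi_r$, one of which is $\bar x$. For small $\varepsilon$, the points $(s_1,x^*),\dots,(s_j,x^*)$ followed by the pairs
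\[
(1-(r-i+1)\varepsilon,\ \xi_i),\quad(1-(r-i)\varepsilon,\ \xi_i),\qquad i=1,\dots,r,
\]
form a chain. As $\varepsilon\to0$, the value and the difference quotient of $\lambda$ on the $i$th pair converge, for every type, to $\lambda(1,\xi_i)$ and $\partial_t\lambda(1,\xi_i)$. The joint distribution of these limits, $H$ and the $\lambda(s_i,x^*)$ is thus identified by Lemma 2. Since $\theta(t)=\lambda(t,\bar x)$, the quotient rule gives $q$ and $\dot q$. We have proved the next lemma.

\medskip\noindent{\bf Lemma 3:} {\em Under A1--A3, the distribution of $S(x^*)$ is identified for each $x^*\in[0,\bar x)$.}

\section{Identification of the Primitives}

We now show that $S(x^*)$ determines the primitives type by type. Write $\theta_k=\theta_k(1)$ and $\Theta=\sum_k\theta_k$. Let $\pi_k=c_k''=-1/(G_k'\circ G_k^{-1})$, which is continuous and positive on the range of $G_k$, and let $F(x)=\kappa\sum_l\theta_l\Phi_l(p_l(x))$. Since $q_k(x)=G_k(p_k(x))$, a change of variables gives
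\begin{equation}
p_k(x)=\int_{q_k(x)}^1\pi_k(s)ds,\qquad F(x)=\kappa\sum_l\theta_l\int_{q_l(x)}^1s\,\pi_l(s)ds. \tag{6}
\end{equation}
At $t=1$ the last sum in (3) vanishes because $V=v$ in every health state. Hence $\partial_tV(1,Z_1,x)=F(x)$, whatever the insuree expects about her health. Let $\dot p_k(x)=\partial_tp_k(1,Z_1,x)$. Differentiating (2) yields
\begin{equation}
-\pi_k(q_k(x))\,\dot q_k(x)=\dot p_k(x)=\E\Big[e^{\alpha[v(x)-v(x+D_k)]}\{F(x)-F(x+D_k)\}\Big]. \tag{7}
\end{equation}

Just below the cap, a claim is costly only if no further need arises before the year ends. The speed at which its price grows therefore reveals perceived risk.

\medskip\noindent{\bf Lemma 4:} {\em Under A1 and A2, for every $k$ we have $p_k(x)/v(x)\to1$ as $x\uparrow\bar x$, and}
\begin{equation}
\kappa=\frac1\Theta\,\lim_{x\uparrow\bar x}\frac{-\dot q_k(x)}{1-q_k(x)}. \tag{8}
\end{equation}

\subsection{Case 1: Constant Absolute Risk Aversion}

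In this subsection we index functions by the distance $y=\bar x-x$ to the cap. Take $y\in(0,\bar x-x^*)$ small enough that $O$ has slope $\gamma$ on $[\bar x-y,\bar x]$ and a little below, and that $H_k(y)<1$. Then
\[
p_k(y)=\E\,\psi(\gamma\min\{D_k,y\})=\gamma\int_0^ye^{a\gamma s}[1-H_k(s)]ds .
\]
It follows that $F(y)=\gamma\int_0^ye^{a\gamma s}\nu(s)ds$, where $\nu(s)=\kappa\sum_l\theta_lq_l(s)[1-H_l(s)]>0$. Let a prime denote the right derivative in $y$. In the ratio $\dot q_k/q_k'=\dot p_k/p_k'$, the slope of demand has cancelled. Using (7) and $\min\{D_k,y\}-y=-(y-D_k)_+$, we obtain
\begin{equation}
[1-H_k(y)]\,\frac{\dot q_k(y)}{q_k'(y)}=\E\int_{(y-D_k)_+}^y e^{a\gamma[s-(y-D_k)_+]}\,\nu(s)\,ds. \tag{9}
\end{equation}
By Lemma 4, $S(x^*)$ determines every term in (9) except $a$. Given $\nu$, the right-hand side is strictly increasing in $a$. This establishes the following result.

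\medskip\noindent{\bf Lemma 5:} {\em Under A1 and Case 1 of A2, two types with the same $S(x^*)$ have the same $a$.}

\subsection{Case 2: Nonparametric Utility}

When $\alpha=0$, (2), (6) and (7) give, for all $k$ and $x$,
\begin{align}
v(x)-\E\,v(x+D_k)&=\int_{q_k(x)}^1\pi_k(s)ds, \tag{10}\\
-\dot q_k(x)\,\pi_k(q_k(x))&=\kappa\sum_l\theta_l\,\E\int_{q_l(x)}^{q_l(x+D_k)}s\,\pi_l(s)ds. \tag{11}
\end{align}
This system is linear in the unknown functions $(v,\pi_1,\dots,\pi_K)$, and its coefficients are determined by $S(x^*)$. There are two obstacles to uniqueness. The system is singular at the cap, where $\dot q_k=0$. Also, $q_k$ need not be monotone, so $\dot q_k$ may vanish elsewhere.

We handle the first obstacle with a maximum principle. Near the cap, (11) makes the ratio of two solutions an average of its own values closer to the cap, which forces it to be constant. We then move toward lower spending. At each level, either some price has already been met at a higher level and can be read from the known part of its demand curve, or all prices are at a record high and (11) is nondegenerate.

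\medskip\noindent{\bf Lemma 6:} {\em Under A1 and Case 2 of A2, two types with the same $S(x^*)$ have functions $v$ that are proportional on $[x^*,\infty)$.}

\subsection{The Joint Distribution of Types}

Consider two types with the same $S(0)$. By Lemmas 4--6 and the normalization of $u$, they have the same $(\kappa,\alpha,v)$, and hence the same prices $p_k(x)$. These prices cover $[0,\bar p_k]$ as $x$ varies, so $q_k(x)=G_k(p_k(x))$ shows that they have the same $\bar G_k$.

To pass from types to distributions we use Lusin's theorem, which states that disjoint analytic subsets of a Polish space are separated by a Borel set (Kechris, 1995, Theorem 14.7). Represent functions by their values at rational points. Let $\Xi$ be a Borel function of the type that is constant on the level sets of $S=S(x^*)$, on the disjoint union of the spaces of two populations. For each Borel set $A$, the images of $\{\Xi\in A\}$ and $\{\Xi\notin A\}$ under $S$ are disjoint and analytic. Hence $\{\Xi\in A\}=\{S\in A'\}$ for some Borel set $A'$. By Lemma 3, the distribution of $\Xi$ is identified. Taking $x^*=0$ gives part (i) of the next proposition.

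For part (ii), note that $S(x^*)$ determines $[\lambda(\cdot,x^*),H,\kappa,a]$ for every $x^*<\bar x$. In Case 2 this holds because the Arrow--Pratt index at $w-\bar O$ depends only on $v$ near $\bar x$, up to scale. As $x^*\uparrow\bar x$, $\lambda(t,x^*)\to\theta(t)$ for every type and date, which gives the result.

\medskip\noindent{\bf Proposition 1:} {\em Suppose that all insurees hold the same contract and that A1--A3 hold.

\noindent(i) The joint distribution of year-end risk $\theta(1)$, bill distributions $H$, risk perception $\kappa$, demand curves $\bar G$ and risk preferences is identified. Risk preferences are given by $a$ in Case 1, and by the normalized utility of all payments in $[0,\bar O]$ in Case 2.

\noindent(ii) The joint distribution of the whole risk path $\theta(\cdot)$, $H$, $\kappa$ and $a$ is identified. In Case 2, this part assumes that $u$ is twice differentiable at $w-\bar O$, and $a$ denotes $-u''/u'$ at that point.}

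\medskip
We say that risk is foreseen when $N=1$. Each insuree may then have her own arbitrary smooth trend or seasonal pattern, but she receives no news about it. Constant risk, as in APV, is a special case. Substituting $\theta_k(t)=\lambda_k(t,0)/G_k(p_k(t,0))$ in (3) and dropping $z$ gives
\begin{equation}
\partial_tV(t,x)=\kappa\sum_k\lambda_k(t,0)\,\frac{\Phi_k(p_k(t,x))}{G_k(p_k(t,0))},\qquad V(1,\cdot)=v. \tag{12}
\end{equation}
Two types with the same $S(0)$ share $(\kappa,\alpha,v,H,\bar G)$, and their prices stay in $[0,\bar p_k]$ by Lemma 1. Their value functions therefore solve the same equation (12), written with the demand curves of the first type. Its right-hand side is locally Lipschitz on ${\cal B}$, so the value functions coincide, and so do the paths $\theta(\cdot)$. Conversely, by Lemma 1, $[\theta(\cdot),H,\kappa,\alpha,v,\bar G]$ determines $V$, $\lambda$ and the distribution of the record. Applying the separation argument in both directions completes the proof of our second result.

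\medskip\noindent{\bf Proposition 2:} {\em Suppose that A1--A3 hold and risk is foreseen. Two populations are observationally equivalent if and only if they have the same joint distribution of $[\theta(\cdot),H,\kappa,\alpha,v,\bar G]$.}

\section{Discussion and Model Restrictions}

\subsection{Counterfactuals}

Suppose that risk is foreseen. Under full insurance the insuree treats every need and $C=0$. The largest extra premium she would pay for it at date zero, given her beliefs, is therefore $\tau=O(x_\tau)$, where $x_\tau\in[0,\bar x]$ solves $v(x_\tau)=V(0,0)$. This equation has a unique solution by Lemma 1. If bills have finite means, the upgrade raises the insurer's expected outlay on her by
\[
\sum_k\E[D_k]\int_0^1\theta_k(t)dt-\E[X_1-O(X_1)],
\]
where the expectations are conditional on her type. Both quantities are functions of the objects in Proposition 2.

Next, lowering the cap to $\bar x'\in(0,\bar x)$ at the same premium replaces $v(x)$ by $v(\min\{x,\bar x'\})$, up to a constant. This cannot increase any decrement of $v$. By Lemma 1, prices remain in $[0,\bar p_k]$, where demand is identified.

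\medskip\noindent{\bf Corollary 1:} {\em Suppose that A1--A3 hold, risk is foreseen and bills have finite means. The joint distribution of the willingness to pay for full insurance and of its cost to the insurer is identified. So is the distribution of claims under any lower cap at the same premium.}

\medskip
The first distribution yields the demand curve for the upgrade and the cost of those who would buy it at each price. It accounts for selection on risk, on preferences and on moral hazard, although only one price is ever observed.

\subsection{Role of the Assumptions and Model Restrictions}

Without moral hazard, claims would not depend on preferences, and one would need choices among contracts as in APV. If claims could change future needs in an arbitrary way, contagion could imitate both heterogeneity and the response to prices, a difficulty that goes back to Feller (1943). Assumption A1-(i) rules this out by letting past spending matter only through incentives.

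Small bills cannot simply be dispensed with either. Consider Case 2 with $N=1$, $\kappa=1$, constant $\theta_k$, a fixed bill $m_k>0$ for each kind and $G_k(p)=e^{-p}$, leaving the scale of $u$ free. If some $m_k$ exceeds $\bar x$, the only part of A1 and A2 that fails is A1-(v). Here
\[
\lambda_k(t,x)=\theta_ke^{V(t,x+m_k)-V(t,x)},\qquad \partial_tV=\Theta-\sum_k\lambda_k .
\]
The log-likelihood ratio of a complete record relative to free care is the sum of the terms $\log(\lambda_k/\theta_k)$ over its claims, plus $\int_0^1(\Theta-\sum_k\lambda_k)dt$. It is thus the total change in $V$ along the record, namely $v(X_1)-V(0,0)$.

Now mix finitely many utility functions $u_j$ in proportions $\omega_j$, with a common $w$. The likelihood ratio becomes $\sum_j\omega_je^{v_j(X_1)-V_j(0,0)}$. This equals $e^{u^*(w-O(X_1))}$ for a continuously differentiable $u^*$ with positive derivative. A single type with utility $u^*$ has a likelihood ratio proportional to this one. Both integrate to one, so they are equal.

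\medskip\noindent{\bf Proposition 3:} {\em In this example, every population that mixes finitely many utility functions is observationally equivalent to a population with a single one. Hence Propositions 1-(i) and 2 fail if A1-(v) is dropped.}

\medskip
The example uses the exponential transformation of linearly solvable control problems (Todorov, 2009). Utility only reweights the end point of the path, which leaves the intensity of closed loops unchanged (Conforti and L\'eonard, 2017). Small bills are almost closed loops, and under A1 their intensity does respond to prices.

The model is also testable. The proofs of Lemmas 2 and 3 use the regularity of $\lambda$ and its constancy in $x$ beyond the cap, but not the optimality of behavior. With probability one under the identified distribution of $S(0)$, the limit in (8) must be positive and the same for all $k$. In Case 1, the root of (9) must not depend on $k$ or on the small distance $y$. Correct perception of risk adds the restriction $\kappa=1$. We do not claim that these restrictions are exhaustive.

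\section{Conclusion}

A contract with an out-of-pocket maximum confronts each insuree with prices that vary over the year. Under A1--A3, this variation identifies the joint distribution of year-end risk, risk perception, moral hazard and risk preferences on the range that the contract generates. Neither instruments nor choices among contracts are needed. Where such choices are observed, they remain available to test the model or to measure choice frictions.

Two questions are left open. The first is estimation. Our argument uses clusters of small bills near the end of the year, and rates are already logarithmic for the mixing density of a Poisson count (Hengartner, 1997). Practical estimators will need further restrictions. The second is whether, with unforeseen health shocks, the whole risk path is identified jointly with the whole utility function and the demand curves.

\newpage
\begin{center}{\bf Appendix}\end{center}

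\noindent{\bf Proof of Lemma 1:} The right-hand side of (3) maps ${\cal B}$ into itself, is continuous in $t$, and is Lipschitz on bounded sets uniformly in $t$. Hence there is a unique solution on a maximal interval ending at $t=1$. Start from any $(t,z,x)$ with $t$ in this interval, and let $C_s$ be the cost accumulated on $[t,s]$. Under any admissible policy and the insuree's beliefs, the process $U(V(s,Z_s,X_s)-C_s)$ is bounded. By (1)--(3), its drift is
\[
-U'(V-C_s)\,\kappa\sum_k\vartheta_k\,[c_k(q_k)+q_kp_k-\Phi_k(p_k)]\le0,
\]
with equality if and only if $q_k=G_k(p_k)$ for all $k$. By Dynkin's formula, this policy is optimal and $U(V)$ is the value of the problem. Choosing $q\equiv1$ gives $V\geq0$, while $C\geq0$ gives $V\le v(0)$. These bounds extend the solution to $[0,1]$.

Any policy, viewed as a function of health and claims after date $t$, can be used from another initial level of spending. This shifts $X_1$ and leaves the cost unchanged. Since $v$ is nonincreasing, so is $V(t,z,\cdot)$, and $p_k\geq0$. Next, let $\Pi=v(X_1)-C_1$ be the outcome of the optimal policy from $(t,z,x)$, and write $V=V(t,z,x)$. Using this policy from $x+m$ gives
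\[
U(V(t,z,x+m))\geq\E\,U\big(\Pi-[v(X_1)-v(X_1+m)]\big).
\]
Integrating with respect to $H_k(dm)$ and using (1) on both sides,
\[
U(V)-U'(V)\,p_k(t,z,x)\geq\E\,U(\Pi)-\E[U'(\Pi)\,p_k(X_1)].
\]
We have $\E\,U(\Pi)=U(V)$, and hence $\E\,U'(\Pi)=U'(V)$ by (1). Thus $p_k(t,z,x)\le\bar p_k$. $\Box$

\medskip\noindent{\bf Proof of Lemma 2:} Let $P$ and $\tilde P$ be observationally equivalent. We use the fact that finite measures on a compact cube with the same mixed moments are equal. For fixed $n$ and kinds ${\bf k}=(k_1,\dots,k_n)$, write $H_{\bf k}=H_{k_1}\otimes\dots\otimes H_{k_n}$. The function $L$ in (5) is bounded uniformly over types. It is continuous in the bills, and continuous in the dates when these are approached from below.

{\em Step 1.} For bounded Borel $\phi$, let $W=\int\phi(m)L(\sigma)H_{\bf k}(dm)$. Observational equivalence gives $\int W\,dP=\int W\,d\tilde P$ for almost all vectors of dates. Every vector with $0<t_1\le\dots\le t_n\le1$ is a limit from below of vectors outside the exceptional null set. By dominated convergence, the equality holds for all dates, including tied ones.

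{\em Step 2.} Let $\phi\geq0$ vanish unless $x_n>\bar x$. Append further claims at date $t_n$. An appended claim of kind $l$ with a bill in $(0,b]$, $b\le\infty$, multiplies $W$ by $\theta_l(t_n)H_l(b)$. By Step 1, these bounded variables have the same mixed moments under the finite measures $W\,dP$ and $W\,d\tilde P$, and hence the same joint distribution. Dividing by the variable with $b=\infty$, which is positive, shows that $H$ has the same distribution under the two measures.

{\em Step 3.} Let $\mu$ be the sum of the distributions of $H$ under $P$ and $\tilde P$. Disintegrate $P=\int P^H\mu(dH)$, where $P^H$ is a finite measure carried by the types whose bill distributions are $H$. Do the same for $\tilde P$. Since $\phi$ is arbitrary, Step 2 implies that, for fixed kinds and dates,
\begin{equation}
\int L(\sigma)\,dP^H=\int L(\sigma)\,d\tilde P^H \tag{A.1}
\end{equation}
for $\mu(dH)H_{\bf k}(dm)$-almost all $(H,m)$ with $x_n>\bar x$. Apply this to all $n$, all kinds and all rational dates, which are countably many. Both sides of (A.1) inherit the continuity properties of $L$. Thus, for $\mu$-almost every $H$, (A.1) holds for every history with $x_n>\bar x$ and each $m_i$ in the support of $H_{k_i}$. Fix such an $H$. By A1-(v), these supports contain zero.

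{\em Step 4.} Fix one of these histories $\sigma$, and let
\[
\Gamma=\{(s,x_i):\ 0\le i<n,\ t_i\le s\le t_{i+1},\ s>0\}.
\]
Inserting a claim of kind $l$ with a zero bill at $(s,x)\in\Gamma$ multiplies $L$ by $\lambda_l(s,x)$ and leaves $\Gamma$ unchanged. The operation can be repeated. By (A.1), the variables $\lambda_l(s,x)$, $(s,x)\in\Gamma$, have the same mixed moments under $L(\sigma)dP^H$ and $L(\sigma)d\tilde P^H$. They therefore have the same joint distribution. Now $L(\sigma)$ is a strictly positive measurable function of these variables, since the integrals in (5) are limits of Riemann sums. Dividing by it shows that they have the same joint distribution under $P^H$ and $\tilde P^H$.

{\em Step 5.} Take a chain $(s_j,\xi_j)_{j\le r}$ and a point $\varepsilon>0$ in the support of $H_1$. Let $n_0=0$ and $n_j=\lfloor\xi_j/\varepsilon\rfloor$. Consider the history whose claims are all of kind 1 with bill $\varepsilon$. It has $n_j-n_{j-1}$ claims at date $s_j$ for each $j$, followed by at least one claim at date 1, and enough of them to pass the cap. Its set $\Gamma$ contains all the points $(s_j,\varepsilon n_j)$, so Step 4 applies to them. By A1-(iv,v), we can let $\varepsilon\to0$ within the support. Continuity in $x$ shows that $(\lambda(s_j,\xi_j))_{j\le r}$ has the same distribution under $P^H$ and $\tilde P^H$. Integrating over any Borel set of $H$ with respect to $\mu$ gives the result. $\Box$

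\medskip\noindent{\bf Proof of Lemma 4:} Let $x\uparrow\bar x$, so that $v(x)\downarrow0$ and $\Pr[D_k\geq\bar x-x]\to1$. We have
\[
\psi(v(x))\Pr[D_k\geq\bar x-x]\le p_k(x)\le\psi(v(x)).
\]
Hence $p_k(x)/v(x)\to1$. Since $\Phi_l'(0)=1$, it follows that $F(x)/v(x)\to\kappa\Theta$. Moreover, $0\le F(x+D_k)\le\kappa\Theta\psi(v(x))$, and $F(x+D_k)=0$ when $D_k\geq\bar x-x$. The exponential in (7) tends to one uniformly, so $\dot p_k(x)/p_k(x)\to\kappa\Theta$. Finally, by (6) and (7), $p_k(x)\sim\pi_k(1)[1-q_k(x)]$ and $\dot p_k(x)=-\pi_k(q_k(x))\dot q_k(x)$. This gives (8). $\Box$

\medskip\noindent{\bf Proof of Lemma 6:} Let a tilde mark the second type. By Lemma 4 the two types share $\kappa$. Hence $(v,\pi)$ and $(\tilde v,\tilde\pi)$ solve (10)--(11) on $[x^*,\infty)$ with the same coefficients.

{\em Step 1: Monotonicity near the cap.} Let $\beta=\gamma u'(w-\bar O)>0$. Choose $x_1\in(x^*,\bar x)$ such that $\beta/2\le-v'\le2\beta$ on $[x_1,\bar x)$ and $H_k(\bar x-x_1)<1/4$ for all $k$. For $x_1\le x<x'\le\bar x$,
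\[
p_k(x)-p_k(x')\geq[\beta/2-2\beta H_k(\bar x-x_1)](x'-x)>0 .
\]
Thus every $q_k$ is strictly increasing on $[x_1,\bar x]$.

{\em Step 2: Uniqueness near the cap.} The ratios $\rho_k(x)=\tilde\pi_k(q_k(x))/\pi_k(q_k(x))$ are continuous on $[x_1,\bar x]$. For $x\in[x_1,\bar x)$, Step 1 gives $q_l(x+D_k)>q_l(x)$ almost surely, so both sides of (11) are positive. Divide equation (11) for the second type by that for the first. This shows that $\rho_k(x)$ is the mean of $\rho_l(x')$ under a probability on $\{1,\dots,K\}\times(x,\bar x]$.

Consider the maximum of $\rho_k(x)$ over $k$ and $x\in[x_1,\bar x]$, and the largest $x$ at which it is attained. If this $x$ were below $\bar x$, the maximum would be a mean of strictly smaller numbers. Thus the maximum is attained at $\bar x$, and by the same argument so is the minimum. By (6) and Lemma 4,
\[
\rho_k(\bar x)=\lim_{x\uparrow\bar x}\frac{\tilde p_k(x)}{p_k(x)}=\lim_{x\uparrow\bar x}\frac{\tilde v(x)}{v(x)},
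\]
which does not depend on $k$. Hence all the $\rho_k$ equal one positive constant on $[x_1,\bar x]$. By linearity we may divide $(\tilde v,\tilde\pi)$ by this constant, and so assume that it is one.

Let $f=\tilde v-v$ and $R_k(s)=\int_s^1(\tilde\pi_k-\pi_k)$. By (10),
\begin{equation}
f(x)-\E f(x+D_k)=R_k(q_k(x)),\qquad x\geq x^*. \tag{A.2}
\end{equation}
The right-hand side vanishes for $x\geq x_1$. Iterating, $f(x)$ is then the expectation of $f$ at $x$ plus the sum of $n$ independent bills. This sum tends to infinity, and $f$ is bounded and zero beyond $\bar x$. Hence $f=0$ on $[x_1,\infty)$.

{\em Step 3: Continuation.} Let $x_0$ be the smallest point of $[x^*,x_1]$ such that $f=0$ on $[x_0,\infty)$, and suppose that $x_0>x^*$. Then $M(x)=\max_{[x,x_0]}|f|$ is positive for all $x\in[x^*,x_0)$. Let $b_k=\min_{x\geq x_0}q_k(x)$. By (A.2), $R_k=0$ on $[b_k,1]$. Also by (A.2),
\[
M(x)\le\max_{x'\in[x,x_0]}|R_k(q_k(x'))|+H_k(x_0-x)M(x).
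\]
Thus, for every $k$ and all $x<x_0$ close enough to $x_0$,
\begin{equation}
M(x)\le2\max_{x'\in[x,x_0]}|R_k(q_k(x'))|. \tag{A.3}
\end{equation}
If $q_k(x_0)>b_k$ for some $k$, then $q_k$ stays in $[b_k,1]$ near $x_0$, and (A.3) gives $M(x)=0$. This is a contradiction.

Therefore $q_l(x_0)=b_l$ for every $l$. By (6), $F(x_0)\geq F(x')$ for all $x'\geq x_0$. Using A2, choose $k$ with $H_k(\bar x)<1$. Then
\[
F(x_0)-\E F(x_0+D_k)\geq F(x_0)[1-H_k(\bar x)]>0 .
\]
By (7), $\dot q_k$ is continuous and $|\dot q_k|\geq\delta$ near $x_0$ for some $\delta>0$. Let $\Delta=\tilde F-F$. Integrating by parts in (6),
\[
\Delta(x')=\kappa\sum_l\theta_l\Big[q_l(x')R_l(q_l(x'))+\int_{q_l(x')}^1R_l(s)ds\Big].
\]
Let $x'\geq x$. Each $s\in[q_l(x'),1]$ is a value of $q_l$ on $[x,\infty)$, so $|R_l(s)|\le2M(x)$ by (A.2). Hence $|\Delta(x')|\le2\kappa\Theta M(x)$. Subtracting equation (7) for the first type from that for the second gives
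\[
\dot q_k(x')\,R_k'(q_k(x'))=\Delta(x')-\E\Delta(x'+D_k).
\]
Thus, for $x$ close to $x_0$, we have $|R_k'|\le4\kappa\Theta M(x)/\delta$ on the interval $q_k([x,x_0])$. Since $R_k(q_k(x_0))=0$, the mean value theorem and (A.3) give
\[
M(x)\le\frac{8\kappa\Theta}{\delta}\,M(x)\max_{x'\in[x,x_0]}|q_k(x')-q_k(x_0)|.
\]
The last factor tends to zero as $x\uparrow x_0$, which contradicts $M(x)>0$. Hence $x_0=x^*$. $\Box$

\newpage
\begin{center}{\bf References}\end{center}
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

{\bf Abbring, J., P.A. Chiappori} and {\bf J. Pinquet} (2003): ``Moral Hazard and Dynamic Insurance Data,'' {\em Journal of the European Economic Association}, 1, 767-820.

{\bf Aron-Dine, A., L. Einav, A. Finkelstein} and {\bf M. Cullen} (2015): ``Moral Hazard in Health Insurance: Do Dynamic Incentives Matter?,'' {\em Review of Economics and Statistics}, 97, 725-741.

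{\bf Aryal, G., I. Perrigne} and {\bf Q. Vuong} (2016): ``Identification of Insurance Models with Multidimensional Screening,'' arXiv:1508.02919.

{\bf Aryal, G., I. Perrigne, Q. Vuong} and {\bf H. Xu} (2024): ``Econometrics of Insurance with Multidimensional Types,'' arXiv:2410.08416.

{\bf Br\'emaud, P.} (1981): {\em Point Processes and Queues: Martingale Dynamics}, Springer.

{\bf Bunting, J.} (2023): ``Continuous Permanent Unobserved Heterogeneity in Dynamic Discrete Choice Models,'' arXiv:2202.03960.

{\bf Chetty, R.} (2006): ``A New Method of Estimating Risk Aversion,'' {\em American Economic Review}, 96, 1821-1834.

{\bf Chiappori, P.A., B. Salani\'e, F. Salani\'e} and {\bf A. Gandhi} (2019): ``From Aggregate Betting Data to Individual Risk Preferences,'' {\em Econometrica}, 87, 1-36.

{\bf Cohen, A.} and {\bf L. Einav} (2007): ``Estimating Risk Preferences from Deductible Choice,'' {\em American Economic Review}, 97, 745-788.

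{\bf Conforti, G.} and {\bf C. L\'eonard} (2017): ``Reciprocal Classes of Random Walks on Graphs,'' {\em Stochastic Processes and their Applications}, 127, 1870-1896.

{\bf Diaconis, P.} and {\bf D. Freedman} (1980): ``De Finetti's Theorem for Markov Chains,'' {\em Annals of Probability}, 8, 115-130.

{\bf Diaz Campo, C.} (2021): ``Dynamic Moral Hazard in Nonlinear Health Insurance Contracts,'' mimeo.

{\bf Einav, L., A. Finkelstein} and {\bf M. Cullen} (2010): ``Estimating Welfare in Insurance Markets Using Variation in Prices,'' {\em Quarterly Journal of Economics}, 125, 877-921.

{\bf Einav, L., A. Finkelstein, S. Ryan, P. Schrimpf} and {\bf M. Cullen} (2013): ``Selection on Moral Hazard in Health Insurance,'' {\em American Economic Review}, 103, 178-219.

{\bf Einav, L., A. Finkelstein} and {\bf P. Schrimpf} (2015): ``The Response of Drug Expenditure to Nonlinear Contract Design: Evidence from Medicare Part D,'' {\em Quarterly Journal of Economics}, 130, 841-899.

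{\bf Ellis, R.} (1986): ``Rational Behavior in the Presence of Coverage Ceilings and Deductibles,'' {\em Rand Journal of Economics}, 17, 158-175.

{\bf Feller, W.} (1943): ``On a General Class of `Contagious' Distributions,'' {\em Annals of Mathematical Statistics}, 14, 389-400.

{\bf Hengartner, N.} (1997): ``Adaptive Demixing in Poisson Mixture Models,'' {\em Annals of Statistics}, 25, 917-928.

{\bf Hu, Y.} and {\bf M. Shum} (2012): ``Nonparametric Identification of Dynamic Models with Unobserved State Variables,'' {\em Journal of Econometrics}, 171, 32-44.

{\bf Kasahara, H.} and {\bf K. Shimotsu} (2009): ``Nonparametric Identification of Finite Mixture Models of Dynamic Discrete Choices,'' {\em Econometrica}, 77, 135-175.

{\bf Kechris, A.} (1995): {\em Classical Descriptive Set Theory}, Springer.

{\bf Keeler, E., J. Newhouse} and {\bf C. Phelps} (1977): ``Deductibles and the Demand for Medical Care Services: The Theory of a Consumer Facing a Variable Price Schedule under Uncertainty,'' {\em Econometrica}, 45, 641-655.

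{\bf Todorov, E.} (2009): ``Efficient Computation of Optimal Actions,'' {\em Proceedings of the National Academy of Sciences}, 106, 11478-11483.

\end{document}
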